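# Model-Free Predictive Modelling with Non-Uniformly Aggregated Data: An Exact Criterion and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series are often published as window averages, with a different window length for each variable. We show that this mismatch can remove the ecological fallacy. For bounded stationary processes whose autocovariances tend to zero, we determine exactly which continuous individual-level functions have identified expectations. They are the sums of multi-affine functions of groups of variables whose reporting frequencies are rationally independent. With categorical features, the Bayes predictor is therefore identified if and only if all the frequencies are rationally independent. No regression model, exogeneity condition or band limit is assumed.

For almost all frequencies, under finite-range dependence and an $L^1$-Lipschitz condition, the minimax squared error for a $k$-way moment from a record of length $n$ has order $n^{-2/(3k+1)}$. With randomly drawn frequencies, the contingency table of any fixed categorical record with bounded switching rate can be estimated consistently, without stationarity. For general real-valued features, no choice of periods identifies even the best linear predictor. In two or more dimensions, however, cell averages over a suitably randomised curved grid identify the whole one-point law of a bounded stationary field.

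## 1 Introduction

Economic, environmental and administrative variables are usually released as averages over reporting periods, while the questions asked of them concern individual instants. Relationships among averages can differ sharply from relationships among the underlying values. This is the ecological fallacy [2].

Bhowmik, Ghosh and Koyejo [1] asked whether individual-level models can provably be learned when each feature and the target has its own aggregation period. They treated linear prediction for nearly band-limited signals, with a guarantee that retains an aliasing error. They left open non-linear models and other assumptions on the data.

We answer their question for stationary processes with no model linking target and features. The answer depends on the arithmetic of the periods. Consider two binary features and a binary target, observed only through window proportions.

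- With periods $1,1,1$, not even the correlations are identified.
- With periods $1,\sqrt2,2-\sqrt2$, the best linear predictor is identified but the Bayes predictor is not.
- With periods $1,\sqrt2,\sqrt3$, the whole $2\times2\times2$ table is identified.

These conclusions survive multiplying all periods by any constant, however large.

### 1.1 Contributions

1. We give a necessary and sufficient condition for identification over bounded stationary processes with decaying autocovariances (Theorem 1). Where it fails, we construct finitely dependent processes whose aggregates have exactly the same law.
2. We give an explicit estimator that is consistent, for almost all periods, on any fixed bounded record that is continuous in an averaged sense (Theorem 2).
3. For almost all periods, we find the minimax rates for moments and for prediction from binary features, over finitely dependent, $L^1$-Lipschitz processes (Theorem 3).
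4. We show that the obstruction for real-valued features disappears in space if cell boundaries are randomly curved (Theorem 4).

### 1.2 Related Work

Ecological inference usually assumes that all variables share one partition. Without further assumptions one then obtains only bounds [3, 4, 5]. Point identification rests on constancy, parametric or ignorability conditions [6, 7]; a recent semiparametric treatment is [8]. Misaligned spatial data are commonly handled by modelling the underlying field [9], and the consistency theory of [10] concerns linear models on shrinking regions. In econometrics, temporal aggregation and mixed frequencies have been studied for linear dynamic models [11, 12]. Here the windows stay fixed and the dependence among simultaneous values is unrestricted.

The closest ideas come from signal processing. Alias-free sampling [13] and coprime sensing [14, 15] recover correlations or higher-order statistics from sparse point samples, because the differences between sampling times form a rich set. The sufficiency half of Theorem 1 adapts this idea to window averages. To our knowledge, the converse and Theorems 2–4 are new. Our counterexamples use Matérn's hard-core thinning [16] and a time-inhomogeneous form of the telegraph process [17].

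## 2 Preliminaries

Processes are jointly measurable, and stationarity is meant in the strict sense. A bounded stationary process is continuous in $L^1$, since
$$\mathbb E|z(s)-z(0)|=\mathbb E\int_0^1|z(t+s)-z(t)|\,dt\to0\qquad(s\to0).$$
It has **range $R$** if $(z(t))_{t\le0}$ and $(z(t))_{t\ge R}$ are independent. Its strong mixing coefficient is written $\alpha(t)$.

We write $\iota=\sqrt{-1}$, $[k]=\{1,\dots,k\}$, and $\langle\nu\rangle=\prod_i\max(1,|\nu_i|)$ for $\nu\in\mathbb Z^k$. We use three standard results.

1. (Kronecker [18].) If $f_1,\dots,f_s$ are linearly independent over $\mathbb Q$, then $\{(f_1t,\dots,f_st):t\in\mathbb R\}$ is dense modulo $\mathbb Z^s$.
2. (Two-point bound [19, Ch. 2].) If two data laws have Kullback–Leibler divergence at most $C$ and parameters at distance $\delta$, every estimator has mean squared error at least $e^{-C}\delta^2/16$ under one of them.
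3. (Covariance inequality [20].) If $X$ and $Y$ depend on the process before time $s$ and after time $s+t$ respectively, then $|\mathrm{Cov}(X,Y)|\le4\alpha(t)\|X\|_\infty\|Y\|_\infty$.

## 3 Problem Setup

There are $k\ge2$ variables, and $z_i(t)$ takes values in a known compact set $\mathcal Z_i\subset\mathbb R^{d_i}$. Put $\mathcal Z=\prod_i\mathcal Z_i$. A **categorical** variable is coded by its vector of level indicators. This covers a real variable reported as a histogram over fixed bins.

In prediction problems $z=(x_1,\dots,x_d,y)$, with $k=d+1$ and $y$ real. The **Bayes predictor** minimises $\mathbb E(y(0)-g(x(0)))^2$ over all $g$. The **best linear predictor** minimises it over affine $g$.

### 3.1 Data Aggregation in Time Series

Variable $i$ has a known period $T_i$ and frequency $f_i=1/T_i$. We observe
$$\bar z_i[l]=\frac1{T_i}\int_{lT_i}^{(l+1)T_i}z_i(t)\,dt,\qquad l\in\mathbb Z.$$
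The points of $T_i\mathbb Z$ are the **boundaries** of variable $i$. A record of length $n$ consists of the aggregates whose windows lie in $[0,n]$.

Let $\mathcal P$ be the class of stationary $\mathcal Z$-valued processes in which the autocovariance of each coordinate tends to zero. A quantity is **identified** if it agrees for any two members of $\mathcal P$ whose aggregates have the same joint law.

A set $S\subset[k]$ is **free** if $(f_i)_{i\in S}$ is linearly independent over $\mathbb Q$.

## 4 Model-Free Estimation from Aggregated Data

All proofs are in the supplement.

### 4.1 What the Aggregates Determine

**Theorem 1.** *Let $\phi:\mathcal Z\to\mathbb R$ be continuous. Then $\mathbb E\phi(z(0))$ is identified if and only if $\phi$ is a linear combination of functions*
$$\prod_{i\in S}\ell_i(z_i),\qquad S\text{ free},\quad \ell_i\text{ affine}.$$
*Otherwise identification already fails among processes with finite range and piecewise constant paths.*

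Every function of a categorical variable is affine in its indicators. This leads to the following consequences.

**Corollary.** *Suppose each $\mathcal Z_i$ has at least two points.*

*(a) With categorical features, the Bayes predictor is identified if and only if $[k]$ is free. If all variables are categorical, the same criterion holds for the law of $z(0)$.*

*(b) With two-valued scalar features, the best linear predictor is identified if and only if $T_i/T_j$ is irrational for all $i\ne j$.*

*(c) With scalar features, one of which can take three or more values, the best linear predictor is not identified for any periods.*

By (c), the prediction problem of [1] requires some further assumption, for example on the spectrum or the noise.

### 4.2 Frequency Domain Representation and Estimation Algorithm

By Theorem 1 it suffices to estimate means of products of distinct variables. In this subsection and the next, we therefore take each $z_i$ to be scalar with values in $[-1,1]$.

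For a smooth, compactly supported $g$ and a Lipschitz $B$, define
$$(g\star_TB)(t)=T\sum_{l\in\mathbb Z}g(t-lT)B(lT).$$
This uses $B$ only on $T\mathbb Z$. It equals $F(t,t/T)$, where
$$F(t,\psi)=T\sum_l g\big(T(\psi-l)\big)\,B\big(t-T(\psi-l)\big).\tag{1}$$
The function $F$ is $1$-periodic in $\psi$, with Fourier coefficients
$$\widehat F(t,\nu)=\int g(u)B(t-u)e^{-2\pi\iota\nu u/T}\,du.\tag{2}$$
The term $\nu=0$ is the convolution $g*B$, and the other terms are aliases. In a product over variables, the aliases carry factors $e^{2\pi\iota(\nu\cdot f)t}$ with $\nu\in\mathbb Z^k\setminus\{0\}$. If $[k]$ is free, none of these factors is constant, so time averaging can remove the aliases even when they are large.

Fix a smooth probability density $K$ supported in $[-1,1]$. For $h\le1$ put $K_h=h^{-1}K(\cdot/h)$ and
$$A_{i,j}(s)=\int_s^{s+jT_i}z_i(t)\,dt,\qquad w_{i,j}=-K_h'\star_{T_i}A_{i,j}.$$
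On $T_i\mathbb Z$, the function $A_{i,j}$ is $T_i$ times a sum of $j$ aggregates, so $w_{i,j}$ is computable. Its $\nu=0$ term is
$$(K_h*z_i)(t)-(K_h*z_i)(t+jT_i).\tag{3}$$

> **Algorithm 1.** Input: a record of length $n$.
>
> 1. Set $h=n^{-1/(15k+3)}$, $J=\lceil h^{-2}\rceil$ and $I_n=[\sqrt n,\,n-\sqrt n]$.
> 2. For each $i$, form $\displaystyle\tilde z_i=\frac1J\sum_{j=1}^Jw_{i,j}+\frac1{JT_i}\,K_h\star_{T_i}A_{i,J}$.
> 3. Return $\displaystyle\hat\theta_n=\frac1n\int_{I_n}\prod_{i=1}^k\tilde z_i(t)\,dt$.

For a deterministic signal, define
$$\theta_n=\frac1n\int_0^n\prod_iz_i(t)\,dt,\qquad \omega_n(h)=\max_i\sup_{0\le s\le h}\frac1n\int_0^{n-s}|z_i(t+s)-z_i(t)|\,dt.$$

**Theorem 2.** *Fix any measurable $z:[0,\infty)\to[-1,1]^k$. Draw $f_1,\dots,f_k$ independently and uniformly from $[f_-,f_+]$, where $0<f_-<f_+$. Then, with $h$ as in Algorithm 1,*
$$\mathbb E_f|\hat\theta_n-\theta_n|\le C\,(\omega_n(h)+h)\qquad(n\ge n_0),$$
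*where $C$ and $n_0$ depend only on $k$, $K$ and $f_\pm$.*

*Suppose also that $\lim_{h\to0}\limsup_n\omega_n(h)=0$. Then $\hat\theta_{n'}-\theta_n\to0$ for almost every $f$, where $n'$ is the largest $(30k+6)$-th power of an integer not exceeding $n$.*

The last hypothesis holds for the level indicators of any categorical signal with $O(n)$ switches in $[0,n]$. Its empirical contingency table is thus recovered from marginal proportions alone. This is compatible with the bounds of [3], because the signal is fixed before the periods are drawn.

### 4.3 Minimax Rates

Call the frequencies **generic** if
$$\sum_{\nu\in\mathbb Z^k\setminus\{0\}}\frac{|\nu\cdot f|^{-3/4}}{\langle\nu\rangle}<\infty.\tag{4}$$
Almost every $f$ is generic. Indeed, the integral of $|\nu\cdot f|^{-3/4}$ over a fixed box is at most $C\|\nu\|_\infty^{-3/4}\le C\langle\nu\rangle^{-3/(4k)}$, so the series has finite integral.

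Let $\mathcal P(L,R)$ consist of the stationary $[-1,1]^k$-valued processes of range $R$ with $\mathbb E|z_i(t)-z_i(0)|\le L|t|$ for all $i$ and $t$. Put $\theta=\mathbb E\prod_iz_i(0)$.

**Theorem 3.** *Fix generic frequencies and $L,R>0$. For estimators based on a record of length $n\to\infty$,*
$$\inf_{\hat\theta}\sup_{\mathcal P(L,R)}\mathbb E(\hat\theta-\theta)^2\asymp n^{-2/(3k+1)}.$$
*Now restrict to processes with $d=k-1$ features in $\{\pm1\}$, each feature pattern having probability at least $p_0$. For every sufficiently small fixed $p_0>0$, the minimax excess squared loss over the Bayes predictor has order $n^{-2/(3d+4)}$.*

*If range $R$ is replaced by $\alpha(t)\le e^{-t/R}$, both statements hold up to powers of $\log n$.*

For a $2\times2$ table, the optimal root mean squared error is thus of order $n^{-1/7}$.

## 5 Discussion and Extensions

### 5.1 Multi-dimensional Aggregation

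A product of $q$ values at one point is probed by moving $q$ nearby pieces of boundary separately. In time, the boundaries of one variable are far apart, which is why its square is not identified. In space, a single boundary contains arbitrarily close points.

Let $p\ge2$ and $Q=[0,T]^{p-1}$. Tile $\mathbb R^p$ by cubes of side $T$. Displace each horizontal face vertically by an independent copy of a random continuous function $b:Q\to[-T/3,T/3]$. The cells are then translates of sets
$$\{(s,v):s\in Q,\ b^-(s)<v<T+b^+(s)\}.$$
Assume that, for some $m$ and some $\eta>0$, the support of the law of $b$ in $C(Q)$ contains every $g\in C_c^\infty(\operatorname{int}Q)$ with $\|g\|_{C^m}\le\eta$. The cells may be arbitrarily large and the displacements arbitrarily small. The resulting map is known, and all variables are averaged over the same cells.

**Theorem 4.** *Almost every such map has the following property. If two bounded stationary fields $\mathbb R^p\to\mathbb R^k$ have the same law of cell averages, then they have the same one-point law.*

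On such a map, the individual-level risk of every predictor is determined, including for real-valued features.

### 5.2 Integer Periods

Suppose time is discrete and the periods of the variables in $S$ are pairwise coprime integers, such as 7 and 30 days. Then $\mathbb E\prod_{i\in S}\ell_i(z_i(0))$ is again identified. In Section I of the supplement, replace Kronecker's theorem by the Chinese remainder theorem and use differences of step one. We claim no converse in discrete time.

## 6 Conclusion

For bounded stationary time series with decaying autocovariances, the rational relations among the reporting frequencies decide what can be learned without a model. Independent frequencies reveal every interaction among categorical variables, and aligning the reporting calendars destroys this guarantee. The optimal rates are polynomial but slow. Our results are theoretical, and Theorem 4 concerns identification only. Rates for curved spatial maps remain open.

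## References

[1] A. Bhowmik, J. Ghosh and O. Koyejo. Frequency domain predictive modelling with aggregated data. *AISTATS*, 2017.

[2] W. S. Robinson. Ecological correlations and the behavior of individuals. *Amer. Sociol. Rev.* 15, 1950.

[3] O. D. Duncan and B. Davis. An alternative to ecological correlation. *Amer. Sociol. Rev.* 18, 1953.

[4] P. J. Cross and C. F. Manski. Regressions, short and long. *Econometrica* 70, 2002.

[5] X. Huang. A unified theory of scale. arXiv:2611.38433.

[6] L. A. Goodman. Ecological regressions and behavior of individuals. *Amer. Sociol. Rev.* 18, 1953.

[7] G. King. *A Solution to the Ecological Inference Problem*. Princeton, 1997.

[8] C. McCartan and S. Kuriwaki. Identification and semiparametric estimation of conditional means from aggregate data. arXiv:2509.20194.

[9] C. A. Gotway and L. J. Young. Combining incompatible spatial data. *JASA* 97, 2002.

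[10] C. W. Engh. Regional regression. arXiv:2611.01854.

[11] J. Geweke. Temporal aggregation in the multiple regression model. *Econometrica* 46, 1978.

[12] B. D. O. Anderson et al. Multivariate AR systems and mixed frequency data: g-identifiability and estimation. *Econometric Theory* 32, 2016.

[13] H. S. Shapiro and R. A. Silverman. Alias-free sampling of random noise. *J. SIAM* 8, 1960.

[14] P. P. Vaidyanathan and P. Pal. Sparse sensing with co-prime samplers and arrays. *IEEE Trans. Signal Process.* 59, 2011.

[15] H. Xiao and G. Xiao. From co-prime to the Diophantine equation based sparse sensing. arXiv:1904.03752.

[16] B. Matérn. *Spatial Variation*, 2nd ed. Springer, 1986.

[17] M. Kac. A stochastic model related to the telegrapher's equation. *Rocky Mountain J. Math.* 4, 1974.

[18] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

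[20] I. A. Ibragimov. Some limit theorems for stationary processes. *Theory Probab. Appl.* 7, 1962.

# Supplement

## I Sufficiency in Theorem 1

Let $S$ be free. Affine maps commute with averaging, so we may replace $z_i$ by the scalar $\ell_i(z_i)$. The means $\mu_i=\mathbb E\bar z_i[0]$ are identified.

Fix $J$ and put
$$B_i=\frac1J\sum_{j=1}^JA_{i,j},\qquad \Psi(u)=\mathbb E\prod_{i\in S}B_i(u_i)\quad(u\in\mathbb R^S).$$
The aggregates determine $\Psi$ on $\prod_{i\in S}T_i\mathbb Z$. By stationarity, $\Psi$ is invariant under adding a common constant to all the $u_i$. By Kronecker's theorem it is therefore identified on a dense set, and by continuity it is identified everywhere.

Take the mixed difference of $\Psi$ over the cube $[0,\delta]^S$, divide by $(-\delta)^{|S|}$ and let $\delta\to0$. By boundedness and $L^1$-continuity, the limit is
$$\mathbb E\prod_{i\in S}\Big(z_i(0)-\frac1J\sum_{j=1}^Jz_i(jT_i)\Big).$$
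The autocovariances tend to zero, so the inner averages converge to $\mu_i$ in $L^2$ as $J\to\infty$. Hence
$$c_S=\mathbb E\prod_{i\in S}(z_i(0)-\mu_i)$$
is identified. Subsets of $S$ are free, so
$$\mathbb E\prod_{i\in S}z_i(0)=\sum_{S'\subset S}c_{S'}\prod_{i\in S\setminus S'}\mu_i\tag{5}$$
is identified too. ∎

## II Necessity in Theorem 1

Consider two types of signed measure on $\mathcal Z$. All points $e_i,e_i^\pm$ below belong to $\mathcal Z_i$.

- **Type A:** $D=(\mu-\tilde\mu)\otimes\bigotimes_{j\ne i}\delta_{e_j}$, where $\mu,\tilde\mu$ are finitely supported probability measures on $\mathcal Z_i$ with the same mean.
- **Type B:** $D=\bigotimes_{i\in S}(\delta_{e_i^+}-\delta_{e_i^-})\otimes\bigotimes_{i\notin S}\delta_{e_i}$, where $S$ is not free.

**Lemma 1.** *Let $D$ be of either type. There are stationary processes $P^\pm$, with finite range and piecewise constant paths, whose aggregates have the same law and whose one-point laws differ by $\kappa D$ for some $\kappa\ne0$. They can be made to agree, outside an arbitrarily small fraction of time, with any given stationary, finite-range, piecewise constant $\mathcal Z$-valued background process.*

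### II.1 Blocks

Fix $\Delta<\min(1,T_1,\dots,T_k)$. Take a Poisson process of intensity $\varrho$, and keep each point $\tau$ that has no other point within distance $\Delta$. The **blocks** $[\tau,\tau+\Delta)$ are disjoint and cover a fraction $\varepsilon=\varrho\Delta e^{-2\varrho\Delta}$ of time.

Outside the blocks, use an independent background process. Inside each block, use an independent copy of a random path, called the **filling**, with its time interval mapped affinely onto the block. We call the time variable of the filling **local time**.

The resulting process is stationary with finite range. If the background is constant, it has range $4\Delta$. Its one-point law is a mixture of the background law, with weight $1-\varepsilon$, and the time-averaged law of the filling, with weight $\varepsilon$.

The processes $P^\pm$ will differ only in their fillings. In both, the integral of each variable over a whole block will be the same deterministic constant. A block contains at most one boundary $\lambda_i$ of variable $i$. Call
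$$\Big(\int_\tau^{\lambda_i}z_i(t)\,dt\ :\ i\text{ has a boundary in the block}\Big)$$
the **reading** of the block.

Given the block positions and the background, the readings are independent, and the aggregates are one fixed function of them. To prove Lemma 1, it therefore suffices to match the law of each reading while changing the time-averaged law of the filling by a nonzero multiple of $D$.

### II.2 Type A

Let $v$ be the common mean of $\mu$ and $\tilde\mu$. Let $\gamma$ be a $1$-periodic piecewise linear path with $\gamma(0)=0$ that, in each period, has velocity $e-v$ for a time $\mu(\{e\})$. Define $\tilde\gamma$ from $\tilde\mu$ in the same way. To *wait* for a time $s$ means to follow the increments of the closed loop $u\mapsto s\gamma(u/s)$, $0\le u\le s$.

Let $V,\tilde V$ be independent and uniform on $[0,1]$. Define a path $W$ on $[0,5]$, starting at $0$, as follows.

- On $[0,2]$, follow the increments of $\gamma$ over $[0,V]$, then those of $\tilde\gamma$ over $[0,\tilde V]$, then wait.
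- For $0\le u\le1$, put $W(2+u)=\gamma(V+u)+\tilde\gamma(\tilde V)$ under $P^+$, and $W(2+u)=\gamma(V)+\tilde\gamma(\tilde V+u)$ under $P^-$.
- On $[3,5]$, follow the increments of $\gamma$ over $[V,1]$, then those of $\tilde\gamma$ over $[\tilde V,1]$, then wait.

Use the filling $z_i=v+W'\in\mathcal Z_i$, with $z_j=e_j$ for $j\ne i$. We have $W(5)=0$. At each fixed time, $W$ has the same law under both models, because uniform phases stay uniform under rotation. So the readings have the same law. The time-averaged laws of the fillings differ by $D/5$. This proves Lemma 1 for type A.

### II.3 A Two-Valued Filling

For type B we need paths with only two slopes whose one-time laws depend linearly on a prescribed function. Call $a\in C_c^\infty(0,1)$ **admissible** if $|a|+|a'|\le1/2$, and extend it by zero.

**Lemma 2.** *For each admissible $a$ there is a random piecewise linear path $W$ on $[-\pi,1+\pi]$, with slopes $\pm1$ and vanishing at both ends, such that:*

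1. *$W(u)$ has law $(1+a(u)\cos r)\,q_u(dr)$;*
2. *$\mathbb P(W'(u)=1)=m(u)-a'(u)/\pi$ for almost every $u$;*
3. *the expected number of slope changes is at most $C(1+\int|a''|)$.*

*The probability measures $q_u$, the function $m$ and the constant $C$ do not depend on $a$, and $m=1/2$ on $(0,1)$.*

*Proof.* For $u\in[0,1]$ and $\vartheta$ on the circle $(-\pi,\pi]$, put
$$\mathsf p(u,\vartheta)=\frac{1+a(u)\cos\vartheta-a'(u)\sin\vartheta}{2\pi}\ge\frac1{4\pi},$$
$$\mathsf s=(\partial_u+\partial_\vartheta)\mathsf p=-\frac{(a+a'')\sin\vartheta}{2\pi}.$$
Let $\Theta$ start uniformly, rotate at unit speed, and jump from $\vartheta$ to $-\vartheta$ at rate $\mathsf s_-/\mathsf p$, where $\mathsf s_-=\max(-\mathsf s,0)$.

Since $\mathsf s$ is odd in $\vartheta$, the net jump inflow at $\vartheta$ under the density $\mathsf p$ is
$$\mathsf s_-(u,-\vartheta)-\mathsf s_-(u,\vartheta)=\mathsf s(u,\vartheta).$$
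Thus $\mathsf p$ solves the forward equation. In the rotating frame, the process is a pure jump process with bounded rates, so the solution is unique by Gronwall's inequality in total variation. Hence $\Theta(u)$ has density $\mathsf p(u,\cdot)$.

On $[0,1]$ set $W=|\Theta|$. This path is continuous, with slope $\operatorname{sign}\Theta$. Its density on $[0,\pi]$ is $(1+a\cos r)/\pi$, and $\mathbb P(\Theta>0)=1/2-a'/\pi$.

On $[-\pi,0]$, join $0$ to $W(0)$ by first rising and then falling. On $[1,1+\pi]$, join $W(1)$ to $0$ in the same way. Each of $W(0)$ and $W(1)$ is uniform on $[0,\pi]$ whatever $a$ is. This gives parts 1 and 2.

The expected number of jumps is $\iint\mathsf s_-=\pi^{-1}\int|a+a''|$. Between consecutive jumps, $\Theta$ crosses $\{0,\pi\}$ at most once. This gives part 3. ∎

Now let $S\subset[k]$ with $s=|S|\ge2$, and let $(a_i)_{i\in S}$ be random admissible functions. Under $P^\pm$, draw signs $(\sigma_i)_{i\in S}$, independently of the $a_i$, uniformly subject to $\prod_i\sigma_i=\pm1$. Given these, draw independent paths $W_i$ from Lemma 2 applied to $\sigma_ia_i$.

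Use the filling with $z_i=e_i^+$ where $W_i'=1$ and $z_i=e_i^-$ where $W_i'=-1$. For $i\notin S$ put $z_i=e_i$. Whole-block integrals are deterministic. The reading is a fixed function of the values $W_i(u_i)$, where $u_i$ is the local time of $\lambda_i$.

Every product of a nonempty proper subset of the signs has mean zero. Expanding the product of the laws in part 1 therefore shows that $(W_i(u_i))_{i\in S}$ has law
$$\Big(1\pm\Phi(u)\prod_{i\in S}\cos r_i\Big)\bigotimes_{i\in S}q_{u_i}(dr_i),\qquad\Phi(u)=\mathbb E\prod_{i\in S}a_i(u_i).\tag{6}$$
For the same reason, every proper subcollection has the same law under both models.

The same expansion in part 2 shows that the one-point laws of $P^\pm$ differ by
$$\kappa\bigotimes_{i\in S}(\delta_{e_i^+}-\delta_{e_i^-})\otimes\bigotimes_{i\notin S}\delta_{e_i},\qquad \kappa=\frac{2\varepsilon(-1/\pi)^s}{1+2\pi}\int_0^1\mathbb E\prod_{i\in S}a_i'(u)\,du.\tag{7}$$

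### II.4 Type B

Let $S$ not be free. Then $s\ge2$, and there are integers $\nu_i$, not all zero, such that the numbers $\xi_i=\nu_if_i$ sum to zero over $S$. Relabel so that $1\in S$ and $\xi_1\ne0$. Take $\Delta<1/\sum_i|\xi_i|$.

Suppose a block contains a boundary $\lambda_i$ of every $i\in S$. Then
$$\sum_i\xi_i(\lambda_i-\tau)=\sum_i\nu_if_i\lambda_i$$
is an integer of absolute value less than one, so it is zero. Consequently the local times satisfy $\sum_i\xi_iu_i=0$.

Choose $b_i\in C_c^\infty(0,1)$ such that $b_1\ge0$ is nonzero and supported in $[1/3,2/3]$, while $b_i(u)=u$ on $[1/3,2/3]$ for $i\ne1$. Draw $j$ uniformly from $S$ and set
$$a_j(u)=\eta\,\xi_j\,u\,b_j(u),\qquad a_i=\eta\,b_i\quad(i\ne j),$$
with $\eta>0$ small enough for admissibility. Then
$$\Phi(u)=\frac{\eta^s}{s}\Big(\sum_j\xi_ju_j\Big)\prod_ib_i(u_i).$$
This vanishes at every configuration of boundaries that can occur. By (6) and the remark after it, all readings have the same law under $P^+$ and $P^-$. On the other hand,
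$$\int\mathbb E\prod_ia_i'=\frac{\eta^s}{s}\Big(\xi_1\int(ub_1)'+\sum_{j\ne1}\xi_j\int2u\,b_1'\Big)=\frac{2\eta^s\xi_1}{s}\int b_1\ne0.$$
By (7), $\kappa\ne0$. This completes the proof of Lemma 1. ∎

### II.5 Completion of the Proof of Theorem 1

Suppose $\mathbb E\phi(z(0))$ is identified. By Lemma 1, $\int\phi\,dD=0$ for every $D$ of type A or B.

Choose an affine basis $e_{i0},\dots,e_{ir_i}\in\mathcal Z_i$ of the affine hull of $\mathcal Z_i$. There are affine functions $\ell_{ij}$ with
$$z_i=e_{i0}+\sum_{j\ge1}\ell_{ij}(z_i)(e_{ij}-e_{i0})\qquad(z_i\in\mathcal Z_i).$$
The measure $\delta_{z_i}-\delta_{e_{i0}}-\sum_{j\ge1}\ell_{ij}(z_i)(\delta_{e_{ij}}-\delta_{e_{i0}})$ has zero mass and zero mean. It is thus a multiple of some $\mu-\tilde\mu$ as in type A. Applying this in each variable in turn gives
$$\phi(z)=\sum_{S\subset[k]}\ \sum_{j\in\prod_{i\in S}[r_i]}\Big(\int\phi\,dD_{S,j}\Big)\prod_{i\in S}\ell_{ij_i}(z_i),$$
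where
$$D_{S,j}=\bigotimes_{i\in S}(\delta_{e_{ij_i}}-\delta_{e_{i0}})\otimes\bigotimes_{i\notin S}\delta_{e_{i0}}.$$
If $S$ is not free, then $D_{S,j}$ is of type B and its coefficient vanishes. ∎

### II.6 Proof of the Corollary

In the "if" directions of (a) and (b), Theorem 1 identifies $\mathbb E[g(x)^2-2y\,g(x)]$ for each predictor $g$ in the relevant class. This determines the minimisers. Cell probabilities of a categorical table are covered by Theorem 1 directly.

For "only if" in (a), apply Lemma 1 with type B, $S=[k]$ and $e_i^+\ne e_i^-$. The joint laws differ. The feature laws agree, but $\mathbb E[y\,\mathbf 1\{x_i=e_i^+\text{ for all }i\le d\}]$ does not. So the conditional means differ on a pattern of positive probability.

For "only if" in (b), use type B with $S=\{i,j\}$, where $T_i/T_j$ is rational and $i$ is a feature. For (c), take three possible values of a feature $x_i$ and put $j=i$. Use type A, with $\tilde\mu$ concentrated at the middle value and $\mu$ on the outer two.

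In both cases $\mathbb Ez_iz_j$ is the only moment of degree at most two that changes. Subtract the two normal equations
$$\mathbb E^\pm[(\beta_0+\beta^\top x-y)\,x_i]=0.$$
If $j$ is the target, they have no common solution. If $j$ is a feature, a common solution must have $\beta_j=0$.

In the latter case, choose a background with independent, nondegenerate two-valued features and with $y$ a nonconstant function of $x_j$. The features can be built from indicators of Poisson coverage. The best linear predictor for this background is unique and has $\beta_j\ne0$. By continuity, the same holds under $P^\pm$ for small $\varepsilon$. So there is again no common minimiser. ∎

## III Proof of Theorem 2

For large $n$, the estimator uses only windows inside $[0,n]$. We may therefore set $z=0$ outside that interval.

By (1), $\tilde z_i(t)=F_i(t,f_it;T_i)$, where, with $u_l=T(\psi-l)$,
$$F_i(t,\psi;T)=\frac1J\sum_l\Big[-T K_h'(u_l)\sum_{j=1}^J\int_{t-u_l}^{t-u_l+jT}z_i+K_h(u_l)\int_{t-u_l}^{t-u_l+JT}z_i\Big].$$
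Only boundedly many $l$ contribute. Hence, for $T\in[1/f_+,1/f_-]$, both $|F_i|$ and the Lipschitz constant of $F_i$ in $(\psi,T)$ are at most $M=CJh^{-3}\le C'h^{-5}$.

**Separating period from phase.** Divide $[f_-,f_+]^k$ into equal cubes of side $\delta\asymp n^{-1/3}$. Draw $f'$ uniformly from the cube containing $f$, independently of $f$ given that cube. Then $f'$ is uniform on $[f_-,f_+]^k$. Put $T_i'=1/f_i'$ and
$$G(t,\psi)=\prod_iF_i(t,\psi_i;T_i').$$
Replacing the integrand of $\hat\theta_n$ by $G(t,ft)$ changes $\hat\theta_n$ by at most $CM^k\delta$.

**Aliases.** Let $G_\nu(t)$ be the Fourier coefficients of $G(t,\cdot)$. Parseval's identity in each factor gives
$$\sum_\nu\langle\nu\rangle^2|G_\nu(t)|^2\le CM^{2k}.$$
In particular, the Fourier series converges absolutely and uniformly.

Given $f'$, the variable $\nu\cdot f$ has density at most $1/\delta$ whenever $\nu\ne0$. By Plancherel's theorem,
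$$\mathbb E\Big[\Big|\frac1n\int_{I_n}G_\nu(t)e^{2\pi\iota(\nu\cdot f)t}dt\Big|^2\,\Big|\,f'\Big]\le\frac1{\delta n^2}\int_{I_n}|G_\nu|^2.$$
Take square roots and sum over $\nu\ne0$, using Cauchy–Schwarz and $\sum_\nu\langle\nu\rangle^{-2}<\infty$. The aliases contribute at most $CM^k(\delta n)^{-1/2}$ in expected absolute value. The two errors so far total at most $Ch^{-5k}n^{-1/3}=Ch$.

**Main term.** By (2) and (3), $G_0=\prod_iK_h*(z_i-H_{T_i'}z_i)$, where
$$H_Tz(t)=\frac1J\sum_{j=1}^Jz(t+jT)-\frac1{JT}\int_t^{t+JT}z.$$
Each factor of $G_0$ is bounded by $3$. At angular frequency $\omega$, the operator $H_T$ has multiplier $m_J(\omega T)$, where
$$m_J(v)=\Big(\frac1J\sum_{j=1}^Je^{\iota jv}\Big)\Big(1-\int_0^1e^{-\iota vr}dr\Big).$$
The squared modulus of the first factor has integral $2\pi/J$ over each period. The second factor has modulus at most $\min(2,|v|)$. Since $T_i'$ has a bounded density on a bounded interval,
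$$\mathbb E|m_J(\omega T_i')|^2\le\frac C{|\omega|}\,\min(1,\omega^2)\,\frac{1+|\omega|}J\le\frac{2C}J\qquad(\omega\ne0).$$
Plancherel's theorem gives $\mathbb E\|H_{T_i'}z_i\|_2^2\le Cnh^2$. Also $n^{-1}\int_{I_n}|K_h*z_i-z_i|\le\omega_n(h)$. Finally, omitting $[0,n]\setminus I_n$ changes $\theta_n$ by at most $2n^{-1/2}$. Altogether,
$$|\hat\theta_n-\theta_n|\le C\omega_n(h)+X_n,\qquad X_n\ge0,\quad \mathbb EX_n\le Ch.$$
This proves the first claim.

Along $n=m^{30k+6}$ we have $h=m^{-2}$, so $\sum_m X_n<\infty$ almost surely. The hypothesis and the monotonicity of $\omega_n$ give $\omega_n(h)\to0$. Since $n'/n\to1$, also $\theta_{n'}-\theta_n\to0$. ∎

## IV Proof of Theorem 3

Put $h=n^{-1/(3k+1)}$ and take $n$ large. Constants may depend on $k,f,K,L,R$.

### IV.1 Equidistribution

Let $G$ be continuous on $\mathbb R^k/\mathbb Z^k$ with $|\widehat G(\nu)|\le M/\langle\nu\rangle$. Then, for every interval $I$,
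$$\Big|\int_IG(ft)\,dt-|I|\,\widehat G(0)\Big|\le CM|I|^{1/4}.\tag{8}$$
To see this, note that
$$\Big|\int_Ie^{2\pi\iota(\nu\cdot f)t}dt\Big|\le\min(|I|,|\nu\cdot f|^{-1})\le|I|^{1/4}|\nu\cdot f|^{-3/4}.$$
Apply this bound and (4) to the Fejér means of $G$, which converge uniformly.

Let $N_S$ be the set of $t\in[-2,n+2]$ that lie within $2h$ of $T_i\mathbb Z$ for every $i\in S$. Majorise its indicator by a product of periodic tent functions of height $2$ and width $O(h)$. These have bounded variation, so (8) applies with $M=C$. It gives
$$|N_S|\le C(nh^{|S|}+n^{1/4})\le C'nh^{|S|}.\tag{9}$$

### IV.2 Upper Bound

Put $t_0=0$. Successively choose the least integers $j_i$ for which $t_i=j_iT_i\ge t_{i-1}+R+2$. Let $\hat\mu_i$ be the mean of the observed aggregates of variable $i$. Following (5), define
$$\hat c_S=\frac2n\int_{n/4}^{3n/4}\prod_{i\in S}w_{i,j_i}(t)\,dt,\qquad\hat\theta=\sum_{S\subset[k]}\hat c_S\prod_{i\notin S}\hat\mu_i.$$
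We have $|\hat\mu_i|\le1$ and $\mathbb E(\hat\mu_i-\mu_i)^2\le C/n$. It therefore suffices to show that $\mathbb E(\hat c_S-c_S)^2\le Ch^2$ for each nonempty $S$.

**Bias.** Write $w_{i,j_i}(t)=F_i(t,f_it)$ as in (1). By stationarity, the integrand of $\hat c_S$ has expectation $G(ft)$, where
$$G(\psi)=\mathbb E\prod_{i\in S}F_i(0,\psi_i).$$
One integration by parts in (2) gives $|\widehat F_i(0,\nu)|\le Ch^{-2}/\max(1,|\nu|)$. By (8),
$$|\mathbb E\hat c_S-\widehat G(0)|\le Ch^{-2k}n^{-3/4}=Ch^{(k+3)/4}\le Ch.$$
By (3),
$$\widehat G(0)=\mathbb E\prod_{i\in S}\big((K_h*z_i)(0)-(K_h*z_i)(t_i)\big).$$
The variables $(K_h*z_i)(t_i)$ are independent of each other and of $(K_h*z)(0)$. So they can be replaced by their means $\mu_i$. Since $\mathbb E|(K_h*z_i)(0)-z_i(0)|\le Lh$, we obtain $|\widehat G(0)-c_S|\le Ch$.

**Variance.** Let $s=|S|$. The integrand of $\hat c_S$ is bounded by $Ch^{-2s}$ and vanishes outside $N_S$. Its values at times more than $t_k+R+2$ apart are independent. The set $N_S$ meets each unit interval in measure at most $Ch$. Hence, by (9),
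$$\mathrm{Var}(\hat c_S)\le Cn^{-2}\cdot h^{-4s}\cdot nh^s\cdot h=\frac C{nh^{3s-1}}\le Ch^2.$$

### IV.3 Lower Bound

Use the filling of Section II.3 with $S=[k]$, $e_i^\pm=\pm1$, a constant background in $\{\pm1\}^k$, and $4\Delta\le R$. Formulas (6) and (7) do not require any relation among the frequencies.

Choose $b_i\in C_c^\infty(-1,1)$ such that $b_1=b_2\ne0$ is supported in $[-1/2,1/2]$, and $b_i(u)=u$ on that interval for $i\ge3$. Then $\int\prod_ib_i'>0$. Independently in each block, draw $V$ uniformly from $[1/3,2/3]$ and put
$$a_i(u)=\eta h\,b_i\big((u-V)/h\big).$$
These functions are admissible for a small fixed $\eta$.

The integrals $\int|a_i''|$ are bounded uniformly in $h$. By part 3 of Lemma 2, each variable has at most $C\varrho$ expected jumps per unit time. A small fixed $\varrho$ therefore puts both processes in $\mathcal P(L,R)$. By (7),
$$|\theta^+-\theta^-|=2^k|\kappa|=ch\qquad\text{for a constant }c>0.$$

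The function $\Phi(u)$ vanishes unless all the $u_i$ are within $2h$ of one another. Moreover $|\Phi|\le Ch^{k+1}$, because the product is nonzero only when $|V-u_1|\le h$.

Reveal the block positions, which have the same law under both models, and the readings of all blocks that meet $[0,n]$. This can only increase the Kullback–Leibler divergence. A block that lacks a boundary of some variable contributes nothing. For any other block, (6) and $|\Phi|\le1/4$ bound the $\chi^2$ divergence, and hence the Kullback–Leibler divergence, by $6\Phi(u)^2\le Ch^{2k+2}$.

In a block with $\Phi(u)\ne0$, all boundaries lie within $h$ of $\lambda_1$. So $[\lambda_1,\lambda_1+h]\subset N_{[k]}$. These intervals are disjoint for different blocks. By (9), there are at most $Cnh^{k-1}$ such blocks.

The total divergence is thus at most $Cnh^{3k+1}=C$. The two-point bound gives a risk of at least $c'h^2$.

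### IV.4 Prediction and Mixing

For a feature pattern $e\in\{\pm1\}^d$,
$$\mathbb E[y\mid x=e]=\frac{\mathbb E\big[y\prod_i(1+e_ix_i)/2\big]}{\mathbb E\prod_i(1+e_ix_i)/2}.$$
Section IV.2 estimates the numerator with mean squared error $O(h^2)$. It does the same for the denominator on replacing $y$ by $1$. Truncating the estimated denominator below at $p_0$ gives excess loss $O(h^2)$.

The two processes of Section IV.3 have the same feature law. Every pattern has probability at least $2^{-d}\varepsilon/(1+2\pi)$, since the features are independent fair signs at local times in $(0,1)$. This lower bound does not depend on $n$. By Cauchy–Schwarz, the two Bayes predictors are at $L^2$ distance at least $|\theta^+-\theta^-|$. Excess loss is squared $L^2$ distance from the Bayes predictor, so the two-point bound applies again.

Finally, consider the class with $\alpha(t)\le e^{-t/R}$. It contains $\mathcal P(L,R)$, because $\alpha\le1/4$ always. So the lower bounds persist. For the upper bounds, run Section IV.2 with $R_n=C_0R\log n$ in place of $R$. Its constants grow polynomially in $R_n$. Replacing each use of independence by the covariance inequality adds at most $C(R_n/h^2)^{2k}n^{-C_0}$, which is $O(h^2)$ for large $C_0$. ∎

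## V Proof of Theorem 4

Infinitely many cells have pairwise disjoint pairs of horizontal faces, and $C(Q)$ is separable. By the Borel–Cantelli lemma, almost surely the following holds. For every $g\in C_c^\infty(\operatorname{int}Q)$ with $\|g\|_{C^m}\le\eta$, the pair $(0,g)$ is a uniform limit of pairs $(b^-,b^+)$ belonging to cells of the map. Fix such a map.

Let $\zeta$ be any linear combination of the coordinates of the field, and put
$$A_g=\{(s,v):s\in Q,\ 0<v<T+g(s)\}.$$
By stationarity and boundedness, the law of the cell averages determines $\mathbb E(\int_{A_g}\zeta)^q$ for every such $g$ and every integer $q\ge1$.

Fix $q$ and a small $\delta>0$. Choose nonzero smooth functions $g_1,\dots,g_q\ge0$ with disjoint supports within $\delta$ of the centre of $Q$, each of $C^m$ norm at most $\min(\eta,\delta)/q$. Put
$$B_j=A_{g_j}\setminus A_0,\qquad X_0=\int_{A_0}\zeta,\qquad X_j=\int_{B_j}\zeta.$$
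For $U\subset[q]$ and $g=\sum_{j\in U}g_j$, we have $\int_{A_g}\zeta=X_0+\sum_{j\in U}X_j$. The polarisation identity
$$\sum_{U\subset[q]}(-1)^{q-|U|}\Big(X_0+\sum_{j\in U}X_j\Big)^q=q!\,X_1\cdots X_q$$
therefore shows that $\mathbb E\prod_j(X_j/|B_j|)$ is determined.

As $\delta\to0$, all the sets $B_j$ shrink to the same point. By boundedness and $L^1$-continuity, this expectation tends to $\mathbb E\zeta(0)^q$. Thus all moments of every linear combination of $z(0)$ are determined. Since $z(0)$ is bounded, they determine its law. ∎
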